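# Exponential Tails Do Not Help Efficient Pure Private Mean Estimation: A Fixed-Accuracy Lower Bound Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—On the real line, a lighter tail lowers the cost of private mean estimation. We show that in high dimension this benefit can be out of reach in polynomial time. Assume the randomized Exponential Time Hypothesis, fix a small accuracy $\alpha$, and let the dimension $d$ grow. For populations with unknown covariance at most the identity, a polynomial-time $\varepsilon$-differentially private estimator needs $\Omega(d/(\varepsilon\alpha^2))$ samples, even if every marginal has exponential tails. Up to logarithms, that many suffice with no tail assumption, while $O(d/\alpha^2+d\log(1/\alpha)/(\varepsilon\alpha))$ suffice with no time limit. The bound persists for Poisson-type tails, and for tails that are Gaussian down to level $\exp(-\exp((\log d)^{0.99}))$. In contrast, if the tails are Gaussian at every level and $\varepsilon$ is a small enough inverse polynomial in $d$, the exponent of $1/\alpha$ can be brought arbitrarily close to one in polynomial time.**

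***Index Terms*—Differential privacy, mean estimation, tail function, information-computation gap.**

## I. Introduction

A private estimator must limit the influence of each sample, and the bias that this creates depends on the tail of the population. Prior knowledge of the tail should therefore save samples. We ask whether a fast algorithm can collect this saving.

*Definition 1 (Pure Differential Privacy [2]):* A randomized algorithm $M$ is $\varepsilon$-DP if $\mathbb P[M(X)\in S]\le e^\varepsilon\,\mathbb P[M(X')\in S]$ for all events $S$ and all datasets $X,X'$ differing in one sample.

Yang, Xu and Gu [1] describe the prior knowledge by a *tail function* $T$, which satisfies $\mathbb E(|X-\mu|-T(a))_+\le a$ for all $a\in(0,1)$. One efficient univariate algorithm then serves every $T$. They leave the multivariate case open. Table I lists the main known bounds.

**TABLE I. Former results under pure DP** (constant confidence, bounded mean, covariance at most $I$)

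| Assumption | Sample complexity | Polynomial time | Reference |
|---|---|---|---|
| $d=1$, tail function $T$ | $O\big(\frac1{\alpha^2}+\frac{T(\alpha)+1}{\varepsilon\alpha}\big)$ | yes | [1] |
| Gaussian, covariance $I$ | $\widetilde O\big(\frac d{\alpha^2}+\frac d{\varepsilon\alpha}\big)$ | yes | [3] |
| Bounded $k$-th moments | $\widetilde O\big(\frac d{\alpha^2}+\frac d{\varepsilon\alpha^{k/(k-1)}}\big)$ | no | [4] |
| No further assumption | $\widetilde O\big(\frac d{\varepsilon\alpha^2}\big)$ | yes | [5] |

The efficient multivariate entries either assume an exact Gaussian model or ignore the tail. Earlier hardness results do not explain this gap. Those for private estimation concern very small failure probabilities [6] or Bayesian accuracy [7], and rest on average-case conjectures. Certifying finitely many moments is hard under the small-set expansion hypothesis [8], [9], but a tail function can constrain all moments at once. The difference matters, because every sub-Gaussian distribution has sum-of-squares moment certificates [10].

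This leads to our question: does the framework of [1] have a polynomial-time counterpart in high dimension?

## II. Informal Statement of Results

Under the randomized Exponential Time Hypothesis (ETH), it does not.

Let $\mathcal P_d(T)$ consist of the distributions on $\mathbb R^d$ with mean $\|\mu\|\le1$, covariance at most $I$, and

$$\mathbb E\big(|\langle v,X-\mu\rangle|-T(a)\big)_+\le a\qquad\text{for all }\|v\|=1,\ a\in(0,1).\tag{1}$$

Throughout, $\ell=\log(e/a)$. Gaussian tails correspond to $T\asymp\sqrt\ell$, and exponential tails to $T\asymp\ell$.

An estimator is *$\alpha$-accurate* on a class if $\|\widehat\mu-\mu\|\le\alpha$ with probability at least $2/3$ for every member. It is *efficient* if, in time $\mathrm{poly}(d)$, it computes its sample size $n(d)$, reads bits of the samples, and answers. The parameter $\varepsilon\le1$ may depend on $d$.

Without a time limit, the bound of [1] extends with a factor $d$. Our main result is that an efficient $\varepsilon$-DP estimator needs

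$$n=\Omega\Big(\frac d{\varepsilon\alpha^2}\Big)\tag{2}$$

for infinitely many $d$, whenever $T\gtrsim\ell$. The same holds for somewhat lighter tails and, under randomized Gap-ETH, for all $T\ge\ell^{1-o(1)}$.

Two restrictions should be kept in mind. The covariance is bounded but unknown. Also, $\alpha$ is an arbitrarily small constant while $d\to\infty$. The constant in (2) does not depend on $\alpha$, but (2) does not exclude bounds that carry an extra factor growing with $d$.

## III. Private Mean Estimation of Light-Tailed Distributions

This section states the lemmas, the reduction and the main theorem. All proofs are in the supplementary material below.

### A. Technical Lemmas

We consider 3-CNF formulas with $s$ variables, each occurring in at most $\Delta$ clauses. A formula is *far* if every assignment violates more than $\gamma s$ clauses. The *gap problem* is to distinguish satisfiable formulas from far ones with bounded error.

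- **Randomized ETH** says that 3-SAT has no subexponential-time randomized algorithm. By sparsification [11] and the quasi-linear PCP theorem [12], it gives constants $\Delta\ge1\ge\gamma>0$ for which the gap problem cannot be solved in time $2^{s^{1-\zeta}}$ for any $\zeta>0$.
- **Randomized Gap-ETH** [13], [14] says that, for some such constants, the gap problem needs time $2^{\Omega(s)}$.

Call a random vector $Y$ *$\eta$-lopsided* if, for some unit vector $u$ and some $z\ge\sqrt\eta$,

$$\mathbb E\min\{1,|\langle u,Y\rangle+z|\}\le3\eta .$$

For centered $Y$, this means that most of one marginal sits near $-z$, and a rare event restores the mean. The first lemma shows that no private algorithm can locate a random linear image of such a vector. It is a packing argument in the style of [15]. The randomization builds the packing without knowing $u$.

*Lemma 1 (Privacy Fails on Lopsided Data):* Let $Y_1,\dots,Y_n$ be copies of an $\eta$-lopsided vector in $\mathbb R^d$. Let $\Gamma$ be a $d\times d$ matrix of $\mathcal N(0,1/d)$ entries, $\theta\sim\mathcal N(0,\eta I/d)$ and $G_i\sim\mathcal N(0,I)$, all independent. Put

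$$X_i=\theta+\Gamma Y_i+G_i.\tag{3}$$

If $M$ is $\varepsilon$-DP and $n\le d/(30\varepsilon\eta)$, then as $d\to\infty$,

$$\mathbb P\big[\|M(X)-\theta\|\le\sqrt\eta/20\big]\le0.1+o(1).$$

The second lemma turns a formula into a quadratic penalty on tensors. Its idea comes from unentangled quantum proofs for 3-SAT [16]–[18] and from birthday repetition [14], [19]. The link between such proofs and moment bounds is due to [8]. We need two factors of very different sizes and an exponentially small error, so we prove it directly.

For a tensor $A$, let $A(e)$ denote the contraction of the indicated factor with a vector $e$. Put $\gamma'=\gamma/(12\Delta)$.

*Lemma 2 (A Penalty on Tensors):* Let $s$ be large. For $p\in[s^{-1/10},1/4]$ there is a Euclidean space $H_p$ with $s\le\dim H_p\le(e/(2p))^{2ps}$. Given a formula and $p\le p'$ in this range, there is a matrix $K_{p,p'}\succeq0$ on $H_p\otimes H_{p'}$, computable in time polynomial in its size, with the following properties.

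1) If the formula is satisfiable, there are unit vectors $u_p\in H_p$ such that for all $p\le p'$,
$$\langle u_p\otimes u_{p'},K_{p,p'}(u_p\otimes u_{p'})\rangle\le e^{-ps/4}.$$

2) If the formula is far, then for every Euclidean space $U$, every $A\in H_p\otimes H_{p'}\otimes U$ and every unit $e\in H_p$,
$$\|A(e)\|\le e^{-\gamma'p^4s}\big(\|A\|+\langle A,(K_{p,p'}\otimes I)A\rangle^{1/2}\big).$$

The third lemma is the core of the argument. A lopsided marginal requires a Gaussian polynomial of high degree, and such polynomials normally have tails much heavier than exponential. We avoid this by using blocks of variables with sharply increasing dimensions. The gain from Lemma 2 at one block then outweighs the worst case of all earlier blocks together.

*Lemma 3 (Lopsided or Light-Tailed):* Fix $\eta\in(0,1/2]$. There are constants $k\ge1$ and $p_0>0$ such that the following holds for large $s$. Let

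$$s^{-1/(2k)}\le p\le p_0,\qquad d\ge e^{\sqrt p\,s},\qquad \xi=e^{-p^ks}.$$

Given a formula, one can sample in time $\mathrm{poly}(d)$ a centered vector $Y\in\mathbb R^d$ with covariance at most $I$ and $\|Y\|\le d$, such that:

1) If the formula is satisfiable, $Y$ is $\eta$-lopsided.

2) If the formula is far, then for all unit $v$ and all $r\ge0$,
$$\mathbb P\big[|\langle v,Y\rangle|>2r+\xi r^2\big]\le3e^{-r^2/2}.$$

### B. Our Reduction

Algorithm 1 asks an estimator for a mean that the algorithm already knows. On far formulas the population has light tails, so accuracy forces a correct answer. On satisfiable formulas, privacy forces a wrong one.

> **Algorithm 1: Deciding the gap problem with a private estimator**
>
> **Input:** a formula, an estimator $M$, parameters $\alpha,\kappa,p$.
>
> 1. Set $\eta=(960\alpha/\kappa)^2$ and choose an integer $d\in[e^{\sqrt p\,s},2e^{\sqrt p\,s}]$.
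> 2. Draw $Y_1,\dots,Y_{n(d)}$ from Lemma 3, and form $X_1,\dots,X_{n(d)}$ by (3).
> 3. Compute $\widehat\mu=M(\kappa X/48)$.
> 4. Return "far" if $\|\widehat\mu-\kappa\theta/48\|\le\alpha$, and "satisfiable" otherwise.

For a sequence $\Lambda_d\ge1$, define

$$T_d(a)=\sqrt\ell+\min\{\ell/\Lambda_d,\ d\}.\tag{4}$$

This tail function is at most $2\ell$ everywhere. It is at most $2\sqrt\ell$, hence Gaussian, for all $a\ge e^{1-\Lambda_d^2}$.

*Theorem 1:* Assume one of the following:

- randomized ETH, and $\log\Lambda_d\le(\log d)^{1-\zeta}$ for some $\zeta\in(0,1)$ and all large $d$;
- randomized Gap-ETH, and $\Lambda_d=d^{o(1)}$.

Let $c=10^{-8}$, and fix $\kappa\in(0,1]$ and $\alpha\in(0,c\kappa]$. Then no efficient estimator is, for all large $d$, both $\varepsilon$-DP and $\alpha$-accurate on $\mathcal P_d(\kappa T_d)$ with

$$n\le\frac{c\,\kappa^2d}{\varepsilon\alpha^2}.$$

The theorem also covers tail functions that do not depend on $d$.

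*Corollary 1:* Let $\inf T>0$, and assume one of the following:

- randomized ETH, and $T(a)\gtrsim\ell\exp(-(\log\ell)^{1-\zeta})$ for some $\zeta\in(0,1)$;
- randomized Gap-ETH, and $T(a)\ge\ell^{1-o(1)}$ as $a\to0$.

Then there is $c_T>0$ such that, for each fixed $\alpha\in(0,c_T]$, no efficient estimator is $\varepsilon$-DP and $\alpha$-accurate on $\mathcal P_d(T)$ with $n\le c_Td/(\varepsilon\alpha^2)$ for all large $d$.

## IV. Theoretical Verification

We now check that the obstruction is computational, that it is tied to pure privacy, and that it disappears for fully Gaussian tails.

### A. Upper Bounds

The next theorem adapts known methods: parts 1 and 2 follow [4], and part 3 combines ideas of [3] and [5] with [10]. We include proofs because the comparison needs bounds free of $\log d$ factors.

*Theorem 2:* Let $\alpha\in(0,1)$ and $\tau=T(\alpha)+1$. Each of the following estimators exists and is $O(\alpha)$-accurate on $\mathcal P_d(T)$.

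1) An $\varepsilon$-DP estimator, with no time limit, using
$$n=O\Big(\frac d{\alpha^2}+\frac{d\tau}{\varepsilon\alpha}\Big).\tag{5}$$

2) A polynomial-time estimator with sample size (5) that satisfies $\varepsilon^2/2$-concentrated DP [20], a relaxation of $\varepsilon$-DP.

3) A polynomial-time $\varepsilon$-DP estimator using
$$n=O_t\Big(d^t+\frac d{\alpha^2}+\frac d{\varepsilon\alpha^{t/(t-1)}}\Big),$$
provided that either $t=2$ and $T=O(\ell)$, or $t$ is any fixed even integer and $T=O(\sqrt\ell)$.

### B. Examples

Assume randomized ETH, fix a small $\alpha$, and let $d\to\infty$.

*1) Exponential Tails:* Let $T\asymp\ell$ and $\varepsilon=d^{-b}$ for a constant $b\ge1$. Corollary 1 and Theorem 2(3) with $t=2$ match, so the efficient sample complexity is $\Theta(d/(\varepsilon\alpha^2))$. Dropping the time limit, or relaxing to concentrated DP, lowers it to $O(d\log(1/\alpha)/(\varepsilon\alpha))$. The lower bound also covers every heavier tail, and the lighter Poisson-type tail $T\asymp\ell/\log(e\ell)$.

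*2) Gaussian Tails:* Fix an even $t\ge4$ and let $\varepsilon=d^{-t}$. If (1) holds with $T=2\sqrt\ell$ for all $a$, then $O_t(d/(\varepsilon\alpha^{t/(t-1)}))$ samples suffice efficiently. If it is promised only for $a\ge\exp(-\exp((\log d)^{0.99}))$, Theorem 1 demands $\Omega(d/(\varepsilon\alpha^2))$.

Thus the statistical bound (5) depends only on the single value $T(\alpha)$. The efficient sample complexity depends on tail levels far below $1/n$.

## V. Conclusion

Under randomized ETH, at fixed accuracy and with unknown bounded covariance, exponential tails do not improve the rate $d/(\varepsilon\alpha^2)$ of efficient pure private mean estimation. Gaussian tails do improve it when $\varepsilon$ is polynomially small. We have not settled the intermediate tails $T=\ell^\beta$ with $1/2<\beta<1$, or accuracies that vanish with the dimension.

## Supplementary Material

### A. Proof of Lemma 1

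Let $u,z$ witness lopsidedness. Put $w=\Gamma u$, $\Gamma_\perp=\Gamma(I-uu^\top)$ and $\theta'=\theta-zw$. Then $w\sim\mathcal N(0,I/d)$ is independent of $\Gamma_\perp$, and

$$X_i=\theta'+\Gamma_\perp Y_i+(\langle u,Y_i\rangle+z)w+G_i .$$

Given $\Gamma,\theta$ and the $Y_i$, couple each $X_i$ maximally with $X_i'=\theta'+\Gamma_\perp Y_i+G_i'$, where the $G_i'$ are independent standard Gaussians.

The total variation distance between $\mathcal N(h,I)$ and $\mathcal N(0,I)$ is at most $\min\{1,\|h\|/2\}$. So, given $\|w\|\le2$, the expected number of indices with $X_i\ne X_i'$ is at most $3\eta n$. With probability $0.9-o(1)$, the two datasets therefore differ in at most $30\eta n\le d/\varepsilon$ samples. Group privacy gives

$$\mathbb P\big[\|M(X)-\theta\|\le\sqrt\eta/20\big]\le0.1+o(1)+e^d\,\mathbb P\big[\|M(X')-\theta\|\le\sqrt\eta/20\big].$$

Given $\theta'$, the dataset $X'$ is independent of $\theta$, and $\theta$ is Gaussian with covariance

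$$\frac{\eta z^2}{(\eta+z^2)d}\,I\succeq\frac\eta{2d}\,I.$$

Its density is at most $(\pi\eta/d)^{-d/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Hence the last probability is at most $(2e/400)^{d/2}\le e^{-2d}$. ∎

### B. Proof of Lemma 2

*Construction.* In $\mathbb R^2$, put

$$\psi^p_\pm=(\sqrt{1-p},\pm\sqrt p),\qquad\chi^p_\pm=(\sqrt p,\pm\sqrt{1-p}),$$

$$P^p_\pm=\tfrac12\chi^p_\pm(\chi^p_\pm)^\top,\qquad P^p_0=\operatorname{diag}(1-p,p).$$

These three matrices are positive semidefinite and sum to $I$. They form a measurement of the kind known as unambiguous state discrimination:

$$P^p_{\mp}\psi^p_\pm=0,\qquad P^p_++P^p_-\succeq pI.\tag{6}$$

For $y\in\{+,-,0\}^s$, let $P^p_y=\bigotimes_iP^p_{y_i}$. We read $y$ as a partial assignment. A *conflict* of a pair $(y,y')$ is either an index with $y_i=-y_i'\ne0$, or a clause that $y$ fully assigns and violates. On $(\mathbb R^2)^{\otimes s}\otimes(\mathbb R^2)^{\otimes s}$, define

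$$E=\sum_{(y,y')\text{ without conflict}}P^p_y\otimes P^{p'}_{y'},\qquad Q=\sum_{y,y'}\#\{\text{conflicts}\}\;P^p_y\otimes P^{p'}_{y'} .$$

Then $0\preceq E\preceq I$ and $I-E\preceq Q\preceq(1+\Delta)sI$. Also, $Q$ is a sum of $O(s)$ terms that each act on at most three copies of $\mathbb R^2$. Each entry of $Q$ is thus computable in time $\mathrm{poly}(s)$.

Index the standard basis of $(\mathbb R^2)^{\otimes s}$ by $\{0,1\}^s$. Let $H_p$ be spanned by the strings of weight at most $2ps$, which gives the stated dimension bounds. Let $K_{p,p'}$ be the compression of $e^{p^4s}Q$ to $H_p\otimes H_{p'}$.

*Part 1.* Let $x$ be a satisfying assignment and $\psi^p_x=\bigotimes_i\psi^p_{x_i}$. A pair with a conflict has $y_i=-x_i$ or $y_i'=-x_i$ for some $i$. By (6), $Q(\psi^p_x\otimes\psi^{p'}_x)=0$.

The squared norm of $\psi_x^p$ outside $H_p$ is $\mathbb P[\mathrm{Bin}(s,p)>2ps]\le e^{-ps/3}$. Its normalized projection $u_p$ therefore satisfies $\|u_p-\psi^p_x\|^2\le2e^{-ps/3}$. For large $s$, the quadratic form in part 1 is at most

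$$8(1+\Delta)s\,e^{p^4s-ps/3}\le e^{-ps/4}.$$

*Part 2.* Take unit vectors $e\in H_p$ and $b\in H_{p'}\otimes U$, and put $h=e\otimes b$. We suppress identity factors. Then $\langle h,Eh\rangle$ is the probability of no conflict for *independent* strings $y,y'$ with laws $\langle e,P^p_ye\rangle$ and $\langle b,P^{p'}_{y'}b\rangle$. By (6), each coordinate of either string is nonzero with probability at least $p$, even given all its other coordinates.

We expose both strings in rounds, at most three positions per round. Given what has been exposed, the strings remain independent.

Suppose that at most $\gamma s/(3\Delta)$ rounds have passed. For each unexposed $i$, let $x_i$ be the conditionally more likely nonzero value of $y_i'$. Then $y_i'=x_i$ has conditional probability at least $p/2$. Complete $x$ arbitrarily. It violates more than $\gamma s$ clauses, and at most $\gamma s$ clauses touch an exposed position. Choose a violated clause $C$ with no exposed position, and expose its positions.

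With conditional probability at least $p^3$, the string $y$ fully assigns $C$. If it agrees with $x$ there, we have a conflict. Otherwise $y_i=-x_i$ for some $i\in C$, and independently $y'_i=x_i$ with probability at least $p/2$. Every round thus finds a conflict with probability at least $p^4/2$, and

$$\langle h,Eh\rangle\le(1-p^4/2)^{\gamma s/(3\Delta)}\le e^{-2\gamma'p^4s}.$$

By the Cauchy–Schwarz inequality,

$$\langle A,h\rangle=\langle A,Eh\rangle+\langle A,(I-E)h\rangle\le\|A\|\langle h,Eh\rangle^{1/2}+\langle A,QA\rangle^{1/2}.$$

The last term equals $e^{-p^4s/2}\langle A,K_{p,p'}A\rangle^{1/2}$, and $\gamma'\le1/2$. Maximizing over $b$ finishes the proof. ∎

### C. Proof of Lemma 3

*Step 1: A lopsided multilinear polynomial.* Let $Z_1,\dots,Z_m$ be independent standard Gaussians and $W=m^{-1/2}\sum_jZ_j$. Choose $w_0$ with $\mathbb P[W>w_0]=\eta$, and put

$$f=\frac{\mathbf 1_{W>w_0}-\eta}{\sqrt{\eta(1-\eta)}},\qquad z=\sqrt{\frac\eta{1-\eta}} .$$

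Then $f$ has mean zero and variance one, and $f+z=0$ with probability $1-\eta$.

Expand $f=\sum_{q\ge1}\hat f_qh_q(W)$ in orthonormal Hermite polynomials. The inner product of $h_q(W)$ with $\prod_{j\in S}Z_j$ is $\sqrt{q!}\,m^{-q/2}$ if $|S|=q$, and zero otherwise. So the projection of $f$ onto multilinear polynomials has squared norm $\sum_q\hat f_q^2\,q!\binom mq m^{-q}$, which tends to $1$ as $m\to\infty$.

Fix $m=m(\eta)$ so that the normalized projection $F(Z)=\sum_{S\ne\emptyset}c_S\prod_{j\in S}Z_j$ is within $\eta$ of $f$ in $L^2$. Then

$$\sum_Sc_S^2=1,\qquad\mathbb E\min\{1,|F(Z)+z|\}\le2\eta.\tag{7}$$

*Step 2: The vector.* Put $k=5^m$ and $p_j=p^{5^{m-j}}$ for $1\le j\le m$. Thus $p_{j-1}=p_j^5$, $p_1\ge s^{-1/10}$ and $\xi=e^{-p_1^5s}$. Write $H_j=H_{p_j}$ and $N_j=\dim H_j$. If $p_0$ is small enough, then $\log(2N_j)\le p_j^{0.9}s/m$, and hence

$$\prod_{j\le m}2N_j\le d,\qquad\prod_{j<i}2N_j\le e^{p_i^{4.5}s}\le e^{\gamma'p_i^4s/2}.\tag{8}$$

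Let $\tilde g_j$ be independent standard Gaussian vectors in $H_j$, and let $g_j=\tilde g_j\mathbf 1\{\|\tilde g_j\|^2\le2N_j\}$. Define

$$\mathcal F=\bigoplus_{\emptyset\ne S\sub\{1,\dots,m\}}\ \bigotimes_{j\in S}H_j,\qquad\phi=\Big(\bigotimes_{j\in S}g_j\Big)_S\in\mathcal F ,$$

where $S$ ranges over all nonempty subsets. The $g_j$ are independent and symmetric with covariance at most $I$. So $\phi$ is centered with covariance at most $I$. By (8), $\dim\mathcal F\le d$ and $\|\phi\|\le d$.

Let $K\succeq0$ be block diagonal on $\mathcal F$. Its block $S$ is the sum, over $i\in S$ with $i<\max S$, of $K_{p_i,p_{\max S}}$ acting on the factors $i$ and $\max S$. Set

$$Y=(I+K)^{-1}\phi,$$

padded with zeros to dimension $d$. Since $(I+K)^{-1}$ is a contraction, $Y$ has the required mean, covariance and norm. It can be sampled in time $\mathrm{poly}(d)$.

*Step 3: Satisfiable formulas.* Let $u=(c_S\bigotimes_{j\in S}u_{p_j})_S$, a unit vector. Using $(\lambda/(1+\lambda))^2\le\lambda$ for $\lambda\ge0$ and Lemma 2(1),

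$$\mathbb E\langle u,Y-\phi\rangle^2\le\|u-(I+K)^{-1}u\|^2\le\langle u,Ku\rangle\le me^{-p_1s/4}.$$

The variables $Z_j=\langle\tilde g_j,u_{p_j}\rangle$ are independent standard Gaussians. By Chebyshev's inequality, no truncation occurs with probability at least $1-2m/s$, and then $\langle u,\phi\rangle=F(Z)$. With (7), this shows that $Y$ is $\eta$-lopsided for large $s$.

*Step 4: Far formulas.* Fix a unit $v\in\mathcal F$ and put $A=(I+K)^{-1}v$, so that $\langle v,Y\rangle=\langle A,\phi\rangle$. We have $\|A\|\le1$ and $\langle A,KA\rangle\le1$. By Lemma 2(2),

$$\|A_S(e)\|\le2e^{-\gamma'p_i^4s}\qquad\text{for }i\in S,\ i<\max S,\text{ and unit }e\in H_i .\tag{9}$$

Group the terms of $\langle A,\phi\rangle$ by $\max S$ to get

$$\langle A,\phi\rangle=\sum_{j=1}^m\langle g_j,b_j\rangle,$$

where $b_j\in H_j$ depends only on $g_1,\dots,g_{j-1}$. This is a martingale sum, and we first bound the norm of $b=(b_1,\dots,b_m)$.

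Regard $b$ as a vector-valued polynomial that is affine in each $g_i$. Let $\sigma_i$ be the Euclidean norm of its coefficient array after the values $g_1,\dots,g_i$ are substituted. Then $\sigma_0=\|A\|\le1$ and $\sigma_m=\|b\|$.

Condition on $g_1,\dots,g_{i-1}$. Substituting $g_i$ produces an array $\beta+Lg_i$, where $\beta$ collects the monomials free of $g_i$, and

$$\|\beta\|^2+\|L\|_F^2=\sigma_{i-1}^2 .$$

Only sets $S\ni i$ with $\max S>i$ contribute to the linear map $L$. For a unit $e\in H_i$, the contribution of $S$ to $Le$ is $A_S(e)$ contracted with the vectors $g_j$ for $j\in S$, $j<i$. By (8) and (9), deterministically,

$$\|L\|_{\rm op}\le2^{m+1}e^{-\gamma'p_i^4s}\prod_{j<i}2N_j\le\omega:=2^{m+1}e^{-\gamma'p_1^4s/2}.$$

Thus $\|\beta+L\tilde g_i\|$ is an $\omega$-Lipschitz function of $\tilde g_i$ with mean at most $\sigma_{i-1}$. If truncation occurs, then $\sigma_i=\|\beta\|\le\sigma_{i-1}$. Gaussian concentration therefore gives

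$$\mathbb P\big[\sigma_i>\sigma_{i-1}+\omega(r+m)\big]\le e^{-(r+m)^2/2}\le e^{-r^2/2}/m .$$

For $p_0\le\gamma'/4$ and large $s$, we have $m^2\omega\le\xi\le1$. Summing over $i$ yields

$$\mathbb P\big[\|b\|>2+\xi r\big]\le e^{-r^2/2}.\tag{10}$$

Finally, for fixed $h$, symmetry gives $\mathbb Ee^{\langle g_j,h\rangle}\le\mathbb E\cosh\langle\tilde g_j,h\rangle=e^{\|h\|^2/2}$. Conditioning successively, for every real $\lambda$,

$$\mathbb E\exp\big(\lambda\langle A,\phi\rangle-\lambda^2\|b\|^2/2\big)\le1 .$$

Markov's inequality with $\lambda=\pm r/(2+\xi r)$ gives

$$\mathbb P\big[|\langle A,\phi\rangle|>r(2+\xi r),\ \|b\|\le2+\xi r\big]\le2e^{-r^2/2}.$$

Adding (10) proves part 2. ∎

### D. Proofs of Theorem 1 and Corollary 1

Suppose that such an estimator $M$ exists, and run Algorithm 1. The value of $c$ ensures that $\eta\le1/2$ and $n\le d/(30\varepsilon\eta)$. The running time is $\mathrm{poly}(d)=e^{O(\sqrt p\,s)}$, with a constant independent of $p$.

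*Choice of $p$.* Under ETH, take $p=s^{-\zeta/(2k)}$. Then $\log(1/\xi)=s^{1-\zeta/2}\ge\log\Lambda_d$, and the running time is $2^{s^{1-\Omega(1)}}$. Under Gap-ETH, take a constant $p\le p_0$ so small that the running time is below the assumed lower bound. Then $\xi=d^{-\Omega(1)}$. In both cases $\xi\le1/\Lambda_d$ for large $s$. It remains to show that the algorithm is correct.

*Satisfiable formulas.* The map $X\mapsto(48/\kappa)M(\kappa X/48)$ is $\varepsilon$-DP, and $48\alpha/\kappa=\sqrt\eta/20$. By Lemmas 1 and 3, the algorithm returns "far" with probability at most $0.1+o(1)$.

*Far formulas.* With probability $1-o(1)$ we have $\|\Gamma\|_{\rm op}\le3$ and $\|\theta\|\le1$. Condition on such $\Gamma$ and $\theta$. The $X_i$ are then i.i.d. with mean $\theta$ and covariance at most $10I$.

Fix a unit $v$ and $a\in(0,1)$, and put $W=\langle v,\Gamma Y_1+G_1\rangle$ and $r=4\sqrt\ell$. By Lemma 3 and the Gaussian tail bound, except with probability $5e^{-8\ell}$,

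$$|W|\le3\min\{2r+\xi r^2,d\}+r\le48\,T_d(a).$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\big(|W|-48T_d(a)\big)_+\le\sqrt{50}\,e^{-4\ell}\le a.$$

So the law of $\kappa X_1/48$ belongs to $\mathcal P_d(\kappa T_d)$. By accuracy, the algorithm returns "far" with probability at least $2/3-o(1)$.

*Precision.* The reduction can generate the $X_i$ to within $2^{-\mathrm{poly}(d)}$, for any fixed polynomial, in polynomial time. Each coordinate has a bounded density because of $G_i$. Hence all the bits that $M$ reads are correct with probability $1-o(1)$.

Algorithm 1 thus solves the gap problem faster than the hypothesis allows. This proves Theorem 1.

For Corollary 1, set $\Lambda_d=\max\{1,\sup_{\ell\le d^2}\ell/T(a)\}$. In the first case, $\log\Lambda_d\le(\log d)^{1-\zeta/2}$ for large $d$. In the second, $\Lambda_d=d^{o(1)}$. The minimum in (4) is at most $T(a)$ if $\ell\le d^2$, and at most $\sqrt\ell$ otherwise. Since also $\sqrt\ell=O(T(a))$, we have $\kappa T_d\le T$ for some $\kappa\in(0,1]$ depending only on $T$. Apply Theorem 1 and take $c_T=c\kappa^2$. ∎

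### E. Proof of Theorem 2

We use a standard fact. Let $J$ be convex on the ball $\{\|\theta\|\le2\}$, and draw $\theta$ from this ball with density proportional to $e^{-\lambda J}$. Then

$$\mathbb P\big[J(\theta)>\min J+8d/\lambda\big]\le0.04.\tag{11}$$

Indeed, shrinking the ball by a factor of two toward a minimizer shows that $\mathbb Ee^{\lambda(J-\min J)/2}\le2^d$, and Markov's inequality applies.

Since $\|\mu\|\le1$, condition (1) gives $\mathbb E(|\langle v,X\rangle|-\tau)_+\le\alpha$ for all unit $v$.

*Part 1.* Take a $1/2$-net of the unit sphere with at most $5^d$ points. For $v$ in the net, let $m_v$ be the average of the values $\langle v,X_i\rangle$ clipped to $[-\tau,\tau]$. Put $J(\theta)=\max_v|m_v-\langle v,\theta\rangle|$.

Changing one sample changes $J$ by at most $2\tau/n$, so sampling with $\lambda=n\varepsilon/(4\tau)$ is $\varepsilon$-DP. The clipped values have variance at most $1$ and bias at most $\alpha$. Under (5), Bernstein's inequality and a union bound give $J(\mu)\le2\alpha$ with probability $0.9$. Now use (11) and $\|\theta-\mu\|\le2J(\theta)+2J(\mu)$.

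*Part 2.* We have $\mathbb P[|\langle v,X\rangle|>2\tau]\le\alpha/\tau$ for every unit $v$. For fixed $x$ and uniformly random $v$, the Paley–Zygmund inequality gives $\mathbb P[|\langle v,x\rangle|\ge\|x\|/(2\sqrt d)]\ge3/16$. Hence $\mathbb P[\|X\|>4\tau\sqrt d]\le6\alpha/\tau$.

Replace every sample of norm above $4\tau\sqrt d$ by zero, and average. The bias is at most $\alpha+\tau\cdot6\alpha/\tau$, and the mean squared sampling error is at most $(d+1)/n$. Adding Gaussian noise of standard deviation $8\tau\sqrt d/(n\varepsilon)$ per coordinate gives $\varepsilon^2/2$-concentrated DP [20]. It adds error $O(\tau d/(n\varepsilon))$.

*Part 3.* Write SoS for a sum of squares of polynomials in $v$. We claim that

$$B_0^t\|v\|^t-\mathbb E\langle X,v\rangle^t$$

is SoS for some $B_0=O_t(1)$. For $t=2$, this follows from the bounds on the mean and covariance.

If $T=O(\sqrt\ell)$, the population is $O(1)$-sub-Gaussian, because (1) gives $\mathbb P[|\langle v,X-\mu\rangle|>T(a)+1]\le a$. For such populations, [10, Theorem 1.6] states that $(C\sqrt t)^t\|v\|^t-\mathbb E\langle X-\mu,v\rangle^t$ is SoS for all even $t$. The centering can be removed, since $\|v\|^t-\langle\mu,v\rangle^t$ and the nonnegative binary form $2^{t-1}(x^t+y^t)-(x+y)^t$ are sums of squares.

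In both cases $\mathbb E\|X\|^{2t}=O_t(d^t)$. By Chebyshev's inequality, the stated sample size makes the following two events hold together with probability $0.9$:

- the sample mean satisfies $\|\bar X-\mu\|\le\alpha$;
- the empirical second-moment matrix of $X^{\otimes t/2}$ is within $1$ of its expectation in Frobenius norm.

On the second event, $B^t\|v\|^t-\frac1n\sum_i\langle X_i,v\rangle^t$ is SoS for $B=B_0+3$.

Let $w$ range over $[0,1]^n$. Let $\mathbb L$ range over linear functionals, nonnegative on squares, on the polynomials of degree at most $t$ in $y\in\mathbb R^d$. Define $J(\theta)$ as the minimum of $\sum_i(1-w_i)+\mathbb L[1]$ subject to

$$\sum_iw_iX_i+\mathbb L[y]=n\theta,\qquad nB^t\|v\|^t-\sum_iw_i\langle X_i,v\rangle^t-\mathbb L[\langle y,v\rangle^t]\ \text{ is SoS}.$$

The function $J$ is convex. Taking $w=0$ and $\mathbb L[q]=nq(\theta)$ shows that $0\le J\le2n$ for $\|\theta\|\le3$. So $J$ is $2n$-Lipschitz for $\|\theta\|\le2$. On that ball it is the value of a strictly feasible semidefinite program with bounded sublevel sets, and can be evaluated in polynomial time.

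If a sample $X_i$ changes, add $w_i$ times evaluation at the old $X_i$ to $\mathbb L$, and set $w_i=0$. This preserves feasibility, so $J$ changes by at most $2$. Sampling with $\lambda=\varepsilon/8$ is therefore $\varepsilon/2$-DP. For a convex Lipschitz potential on a ball, the sampler of [21] runs in polynomial time and has multiplicative error at most $e^{\varepsilon/4}$. Using it gives an $\varepsilon$-DP estimator.

On the two events above, $J(\bar X)=0$. Hölder's inequality also holds for $\mathbb L$ in the single variable $\langle y,v\rangle$, because nonnegative univariate polynomials are sums of squares. Applying it to both terms of

$$n\langle\theta-\bar X,v\rangle=\mathbb L[\langle y,v\rangle]-\sum_i(1-w_i)\langle X_i,v\rangle$$

gives $\|\theta-\bar X\|\le2B\,(J(\theta)/n)^{1-1/t}$. By (11), the output satisfies $J(\theta)\le64d/\varepsilon$ with probability at least $0.9$. Its error is then at most

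$$\alpha+2B\Big(\frac{64d}{n\varepsilon}\Big)^{1-1/t}\le2\alpha$$

for the stated sample size. ∎
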